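\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\x{\mathbf{x}}
\newcommand\rvec{\mathbf{r}}
\newcommand\I{\mathbf{I}}
\newcommand\M{\mathcal{M}}
\newcommand\T{\mathcal{T}}
\newcommand\E{\mathcal{E}}
\newcommand\Lop{\mathcal{L}}
\newcommand\Prob{\mathcal{P}}
\newcommand\grad{\operatorname{grad}}
\newcommand\Hess{\operatorname{Hess}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}

\begin{document}

\title[Saddle dynamics with one-step eigenvector updates]{Lower bounds and nearly optimal schedules for momentum-based constrained saddle dynamics with one-step eigenvector updates}
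\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Du and Shi showed that momentum-based constrained saddle dynamics converge locally when the unstable subspace receives a single Euler step per iteration. We determine what this update costs before the asymptotic regime is reached. Let $\kappa=L/\mu$ bound the condition number, and let $\theta\le\theta_0<1/\sqrt2$ bound the sine of the initial subspace angle. Suppose that step sizes are at most $1/L$, momentum parameters lie in $[0,1]$, the normalized initial distance is at most $\kappa^{-p}$ for a fixed $p\ge5$, and the iterates must stay where the Hessian is controlled. Up to logarithmic factors, the worst-case number of iterations is then $\sqrt\kappa+\theta^2\kappa$ for the best constant parameters, and $\sqrt\kappa+(\theta\kappa)^{2/3}$ for the best deterministic adaptive rule. For fixed $\theta>0$, a small fixed step and the usual accelerated momentum, the worst-case radius of convergence is $\exp(-\Theta(\sqrt\kappa))$. On quadratics with a fixed initial angle $\phi\in(0,\pi/4)$, arbitrary nonnegative position steps and momenta lower the optimal exponent of $\kappa$ only to $\pi/(2\pi-2\phi)$, if eigenvector steps remain at most $1/L$. The lower bounds use flat examples, and the upper bounds for bounded parameters hold on manifolds.
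\end{abstract}

\maketitle

\section{Introduction}

Saddle points organize an energy landscape: they describe transition states, excited states, and the connections between minimizers. Surface-walking methods such as the dimer method \cite{HJ}, the gentlest ascent dynamics \cite{EZ}, and the high-index saddle dynamics \cite{YZZ} locate them by reflecting the gradient across an approximation of the unstable subspace of the Hessian. Versions for equality constraints were developed in \cite{ZD,YHZ}. Discrete convergence rates were obtained in \cite{LZCZ}, and heavy-ball momentum was added in \cite{LZZ}.

Du and Shi \cite{DS} introduced the momentum-based constrained saddle dynamics (MCSD). With exact eigenvectors they obtained a local rate $1-\Theta(\kappa^{-1/2})$, where $\kappa=L/\mu$ is the condition number of the Riemannian Hessian. They also proved local convergence when the subspace receives just one Euler step per iteration \cite[Proposition 5.5]{DS}. As the subspace error does not enter the tail rate, they left this update without momentum \cite[Remark 5.4]{DS}. Their argument uses the Jacobian at the limit, so it gives neither the size of the basin nor the number of iterations that precede the tail. Hu and Grazioli \cite{HG} also proved local convergence of a coupled discrete scheme on submanifolds. Shi, Zhang, Zheng, and Zhu \cite{SZZZ} gave sufficient conditions for convergence of the continuous coupled dynamics, with and without momentum. The explicit subspace tolerances in \cite[Proposition 4.7]{DS} and \cite[Theorem 4.2]{SZZZ}, both without momentum, are of order $1/\kappa$.

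In this paper we ask how much of the acceleration survives the one-step update. Let $\theta=\sin\phi$, where $\phi$ bounds the principal angles between the initial subspace and the unstable subspace at the saddle. Throughout, eigenvector steps have length at most $1/L$. Unless stated otherwise, $\theta\le\theta_0$ for a fixed $\theta_0<1/\sqrt2$.

Our first result concerns the basin. For a constant step that is a small fixed multiple of $1/L$, and a constant momentum $\gamma\le1-\kappa^{-1/2}$, the worst-case radius of convergence is $\exp(-\Theta(\theta^2/(1-\gamma)))$, up to factors polynomial in $\kappa$ and $1/\theta$. For fixed $\theta>0$ and $1-\gamma=\kappa^{-1/2}$, the scheme can therefore diverge from a distance $e^{-c\sqrt\kappa}$ (Corollary \ref{cor:basin}).

Our second and main result is the iteration complexity (Theorem \ref{thm:main}). Let the position steps be at most $1/L$ and the momenta lie in $[0,1]$. Start polynomially close to the saddle, and require the iterates to stay in the ball on which the Hessian is controlled. Up to logarithmic factors, the optimal worst-case number of iterations is
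\[
\begin{cases}
\sqrt\kappa+\theta^2\kappa&\text{for constant parameters},\\
\sqrt\kappa+(\theta\kappa)^{2/3}&\text{for deterministic adaptive parameters}.
\end{cases}
\]
The second bound is attained by a preset schedule with $1-\gamma_n$ of order $\theta/\sqrt{n+1}+\kappa^{-1/2}$. In both cases the tolerance for full acceleration is $\theta\approx\kappa^{-1/4}$. For $\theta>1/\sqrt2$, order $\kappa$ iterations are necessary (Proposition \ref{prop:wide}).

Our third result removes the upper bounds on the position steps and momenta (Theorem \ref{thm:quad}). On quadratics with fixed $\phi\in(0,\pi/4)$, the optimal count over all nonnegative choices is $\kappa^{\pi/(2\pi-2\phi)+o(1)}$. The lower bound holds even if the parameters are chosen with full knowledge of the problem. Together, these results limit what the adaptive step sizes proposed in \cite[Section 7]{DS} can achieve.

The mechanism is as follows. A misaligned reflection exerts a torque on a pair of modes with curvatures $\pm\lambda$. Under weak damping the pair grows at a rate of about $\theta\sqrt{\lambda/L}$ per step, while the Euler update needs about $L/\lambda$ steps to align it. At iteration $n$, the modes with $\lambda\approx L/n$ thus demand damping of order $\theta/\sqrt n$.

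That nonconservative forces destabilize weakly damped motion is classical \cite{Mer}. For momentum methods, see \cite{Azi} on complex spectra and \cite{OAP} on Nesterov's ODE; angular momentum is used to study that ODE in \cite{Ryu}. Here the nonconservative part fades at a different time for each mode, which produces the exponents above. The obstruction differs from the heavy-ball cycles of \cite{GTD}, since our examples are quadratics or small $C^3$ perturbations of quadratics. Unlike the oracle lower bound of \cite{SZZ}, our lower bounds concern a family of iterations. An accurate initial eigensolve avoids them, and our results specify how accurate it must be.

Section \ref{sec:scheme} fixes the scheme and the complexity model, and Section \ref{sec:torque} estimates the growth caused by the torque. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds for bounded parameters. Section \ref{sec:quad} treats unbounded parameters, and Section \ref{sec:conclusion} discusses what remains open.

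\section{The One-Step Scheme and Its Iteration Complexity}\label{sec:scheme}

Let $f$ be smooth on a smooth constraint manifold $\M$, with a smooth retraction $\mathrm{Ret}$ and parallel transport $P_{\x\to\mathbf y}$ along short geodesics. All operator norms are spectral norms.

\begin{assumption}[Nondegenerate saddle]\label{ass}
The point $\x^*$ is an index-$k$ saddle, and the spectrum of $H^*=\Hess f(\x^*)$ lies in $[-L,-\mu]\cup[\mu,L]$, where $\kappa=L/\mu\ge4$.
\end{assumption}

We divide $f$ by $L$, so that \emph{from now on $L=1$ and $\mu=1/\kappa$}. Put $R^*=\operatorname{sign}H^*$. A reflection is a symmetric operator $R$ with $R^2=\I$. For symmetric $H$, define
\[
\T_s(R,H)=(R+X)(\I+X^2)^{-1/2},\qquad X=s(H-RHR).
\]
Since $RX=-XR$, we have $(R+tX)^2=\I+t^2X^2$ for all $t$. Hence $R+X$ has the inertia of $R$, and $\T_s(R,H)$ is its matrix sign. This is the Euler step followed by the nearest point projection in \cite[Section 5]{DS}. Moreover,
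\begin{equation}\label{eq:Terr}
\|\T_s(R,H)-R-X\|\le\tfrac12\|X\|^2.
\end{equation}
Starting from $\x_0$, a reflection $R_0$, and $\rvec_0=0$, we study
\begin{equation}\label{eq:scheme}
\begin{cases}
\bar\rvec_n=\gamma_n\rvec_n-h_nR_n\grad f(\x_n),\\
\x_{n+1}=\mathrm{Ret}_{\x_n}(\bar\rvec_n),\qquad \rvec_{n+1}=P_{\x_n\to\x_{n+1}}\bar\rvec_n,\\
R_{n+1}=P_{\x_n\to\x_{n+1}}\circ\T_{s_n}(R_n,\Hess f(\x_n))\circ P_{\x_{n+1}\to\x_n}.
\end{cases}
\end{equation}
The Euler scheme for MCSD in \cite{DS} is the case $h_n=s_n=\Delta t$, $\gamma_n=\gamma$. The \emph{initial subspace error} is $\frac12\|R_0-R^*\|$, after $R_0$ is transported to $\x^*$. It is the sine of the largest principal angle between the two negative eigenspaces.

\begin{definition}\label{def}
For $0<\rho\le1$, the class $\Prob(\kappa,\theta,\rho)$ consists of all problems $(f,\x_0,R_0)$ on a Euclidean space, of any dimension and index, such that Assumption \ref{ass} holds, $\nabla^2f$ is $(\mu/2)$-Lipschitz on the closed unit ball $\mathcal B$ about $\x^*$, $\|\x_0-\x^*\|\le\rho$, and the initial subspace error is at most $\theta$.

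An \emph{adaptive rule} chooses $(h_n,s_n,\gamma_n)\in[0,1]^3$ as a deterministic function of $\kappa,\theta,\rho$, the history of the iteration, and the values and all derivatives of $f$ at $\x_0,\dots,\x_n$. A \emph{constant rule} uses $h_n=s_n=h\in(0,1]$ and $\gamma_n=\gamma\in[0,1]$, depending only on $\kappa,\theta,\rho$.

A rule \emph{succeeds in $N$ iterations} if, for every problem in the class, all iterates stay in $\mathcal B$ and $\|\x_n-\x^*\|\le\frac12\|\x_0-\x^*\|$ for some $n\le N$. The least such $N$ over the rules of each kind is denoted by $N_{\rm adapt}$ or $N_{\rm const}$.
\end{definition}

The Lipschitz constant only fixes the unit of length: for an $M$-Lipschitz Hessian, $\mathcal B$ has radius $\mu/(2M)$. Nothing beyond smoothness is assumed outside $\mathcal B$. Appending coordinates in which $f$ is quadratic and the initial data are exact makes the condition number of each example below exactly $\kappa$, and raises its index at will.

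\section{Amplification by a misaligned reflection}\label{sec:torque}

Identify $\mathbb R^2$ with $\mathbb C$, and let $f(z)=\frac\lambda2\re z^2$ with $0<\lambda\le\frac12$. Then $\nabla f(z)=\lambda\bar z$ and $R^*z=\bar z$. The reflection $R_0z=e^{2i\phi}\bar z$, $0\le\phi\le\pi/2$, has subspace error $\sin\phi$. We call this problem the \emph{planar block} $(\lambda,\phi)$.

If $Rz=e^{i\psi}\bar z$, then $(R+X)z=e^{i\psi}(1-2is\lambda\sin\psi)\bar z$. Therefore $R_nz=w_n\bar z$ with $w_n=e^{i\psi_n}$, and \eqref{eq:scheme} becomes
\begin{gather}
v_{n+1}=\gamma_nv_n-\lambda h_nw_nz_n,\qquad z_{n+1}=z_n+v_{n+1},\label{eq:planar}\\
\psi_{n+1}=\psi_n-\arctan(2s_n\lambda\sin\psi_n),\qquad\psi_0=2\phi.\notag
\end{gather}
For $s_n\in[0,1]$ this gives
\begin{equation}\label{eq:angle}
0\le\psi_n-\psi_{n+1}\le2s_n\lambda\min\{1,\psi_n\}.
\end{equation}
If $\lambda\sum_{j<n}s_j\le\frac14$, then $\phi\le\psi_n\le2\phi$. Consequently,
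\begin{equation}\label{eq:persist}
\im w_n\ge\sin\phi\qquad\text{if }\phi\le\frac\pi4\text{ and }\lambda\sum_{j<n}s_j\le\frac14.
\end{equation}

\begin{proposition}[No acceleration beyond the angle $\pi/4$]\label{prop:wide}
On the planar block $(\mu,\phi)$ with $\phi>\pi/4$, any parameters $h_n,\gamma_n\ge0$ and $s_n\in[0,1]$ give $|z_n|\ge|z_0|$ for all $n\le(\phi-\pi/4)\kappa$.
\end{proposition}

\begin{proof}
By \eqref{eq:angle}, $\re w_n\le0$ for these $n$. If $\re(z_n\bar v_n)\ge0$, then \eqref{eq:planar} gives $\re(z_n\bar v_{n+1})\ge0$. Thus $|z_{n+1}|\ge|z_n|$ and $\re(z_{n+1}\bar v_{n+1})\ge0$. The induction starts because $v_0=0$.
\end{proof}

For smaller angles we use the angular momentum $J_n=\im(z_n\bar v_n)$. By \eqref{eq:planar},
\begin{equation}\label{eq:torque}
J_{n+1}=\im(z_n\bar v_{n+1})=\gamma_nJ_n+\lambda h_n(\im w_n)|z_n|^2.
\end{equation}
The next lemma requires no regularity of the parameter sequences.

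\begin{lemma}[Growth under arbitrary bounded parameters]\label{lem:growth}
Let $\lambda,\theta\in(0,1]$. Suppose \eqref{eq:planar} holds for $0\le n<T$ with $h_n\in[0,1]$, $\gamma_n\in(0,1]$, $|w_n|=1$, $\im w_n\ge\theta$, and any initial data with $J_0\ge0$. Put $S=\sum_{n<T}h_n$ and $D=\sum_{n<T}\log(1/\gamma_n)$. If $S\ge4/\sqrt\lambda$, then
\[
\max_{n\le T}|z_n|^2\ge\frac{\theta|z_0|^2}{100\,T^2}\exp\Big(\frac{\theta\sqrt\lambda\,S}{50}-4D\Big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma_n=\prod_{j<n}\gamma_j$ and $\hat J_n=J_n/\Gamma_n$. By \eqref{eq:torque}, $\hat J_n$ is nonnegative and nondecreasing. Starting at $0$, cut the indices into consecutive windows, closing each as soon as its sum of $h_n$ reaches $4/\sqrt\lambda$. For a complete window $[a,b)$, set
\[
m=\sum_{n=a}^{b-1}h_n\in\Big[\frac4{\sqrt\lambda},\frac5{\sqrt\lambda}\Big],\qquad g=\frac{\Gamma_b}{\Gamma_a},\qquad V=\lambda\sum_{n=a}^{b-1}h_n|z_n|^2,
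\]
and let $\Delta=\sqrt{\lambda mV}$ and $r=\sqrt{2V/(\lambda m)}$. Then $r\Delta=\sqrt2V$, and $r\le m\Delta/8$ since $\lambda m^2\ge16$. By \eqref{eq:torque},
\begin{equation}\label{eq:gain}
\hat J_b-\hat J_a\ge\theta V/\Gamma_a.
\end{equation}

We now bound the velocity in terms of $V$. By \eqref{eq:planar} and the Cauchy--Schwarz inequality, $|v_n-(\Gamma_n/\Gamma_a)v_a|\le\Delta$ for $a\le n\le b$. The indices of the window with $|z_n|\le r$ carry at least half of the sum $m$. As $h_n\le1$, the first and last of them, $i$ and $j$, satisfy $j-i\ge m/2-1\ge m/4$. From $z_j-z_i=\sum_{n=i+1}^jv_n$ we get $g|v_a|\le8r/m+\Delta\le2\Delta$. Hence $|v_n|\le3\Delta/g$ throughout the window, and
\[
\hat J_a\le\hat J_i\le\frac{|z_i||v_i|}{g\Gamma_a}\le\frac{5V}{g^2\Gamma_a}.
\]
Together with \eqref{eq:gain}, this yields
\begin{equation}\label{eq:window}
\hat J_b\ge\Big(1+\frac{\theta g^2}5\Big)\hat J_a\ge\exp\Big(\frac\theta{10}\Big(1-2\log\frac1g\Big)\Big)\hat J_a.
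\end{equation}

In the first window, $|z_0|\le r+3T\Delta/g\le4T\Delta/g$ and $\Delta^2\le5V$. By \eqref{eq:gain}, this window ends with $\hat J_b\ge\theta e^{-2D}|z_0|^2/(80T^2)$. At least $\sqrt\lambda S/5-2$ complete windows follow. Applying \eqref{eq:window} to them and using $\Gamma_T=e^{-D}$, we obtain
\[
J_T\ge\frac{\theta|z_0|^2}{80T^2}\exp\Big(\frac{\theta\sqrt\lambda S}{50}-\frac15-\frac D5-3D\Big).
\]
Finally, $J_T=-\im(z_T\bar z_{T-1})\le\max_{n\le T}|z_n|^2$ and $80e^{1/5}<100$.
\end{proof}

\section{Lower bounds for constant and adaptive parameters}\label{sec:lower}

Progress along a flat direction requires accumulated momentum. To measure it, define
\[
m_0=0,\qquad m_{n+1}=\gamma_nm_n+h_n.
\]
Consider a decoupled coordinate $y$ with energy $\mu y^2/2$, on which $R_0$ is the identity, and let $y_0>0$. As long as $y_0,\dots,y_{n-1}>0$, induction gives
\begin{equation}\label{eq:soft}
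\mu y_{n-1}m_n\le y_{n-1}-y_n\le\mu y_0m_n.
\end{equation}
Placing the whole initial displacement in this coordinate, we see that a rule succeeding in $N$ iterations must produce
\begin{equation}\label{eq:need}
\sum_{n\le N}m_n\ge\kappa/2,\qquad\text{and hence }N\ge\sqrt{\kappa/2},
\end{equation}
because $m_n\le n$.

\subsection{Constant parameters}

\begin{proposition}[Exponential amplification]\label{prop:const}
Let $0<\theta=\sin\phi\le1/\sqrt2$, $h_n=s_n=h\in(0,1]$, $\gamma_n=\gamma\in[0,1]$, and $\sigma=h/(1-\gamma)\in(0,\infty]$. There is $\lambda\in[\mu,\frac12]$ such that, on the planar block $(\lambda,\phi)$,
\[
\sup_n|z_n|\ge\frac{h\sqrt\theta}{3\kappa}\exp\big(c\min\{\theta^2\sigma,\theta\sqrt\kappa\}\big)|z_0|,
\]
where $c>0$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $\sqrt\lambda=\max\{800/(\theta\sigma),\sqrt\mu\}$. We prove the bound with the exponent $\theta/(1600\sqrt\lambda)$. If $\lambda>2^{-10}$, the factor multiplying $|z_0|$ is below $1$, and any block will do. Otherwise $\gamma\ge\frac12$. Take $T=\lfloor1/(4\lambda h)\rfloor\le\kappa/(4h)$. Then \eqref{eq:persist} holds up to time $T$, and
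\[
S=Th\ge\frac1{8\lambda}\ge\frac4{\sqrt\lambda},\qquad 4D\le8T(1-\gamma)=\frac{8S}\sigma\le\frac{\theta\sqrt\lambda S}{100}.
\]
Lemma \ref{lem:growth} gives the result.
\end{proof}

\begin{remark}\label{rem:diverge}
For constant parameters, an exit from $\mathcal B$ can be turned into divergence by changing $f$ only outside $\mathcal B$. Let $\x_n$ be the first exterior iterate and $\mathbf e$ a unit vector. On a distant half-space with inner normal $\mathbf e$, make $f$ affine with gradient $-R_n\mathbf e$. Near $\x_n$, make $f$ affine with a gradient for which $\rvec_{n+1}$ is a positive multiple of $\mathbf e$ and $\x_{n+1}$ lies inside that half-space. The reflection then stays equal to $R_n$, and the iterates tend to infinity.
\end{remark}

\subsection{Adaptive parameters}

An adaptive rule could damp the dangerous modes first and build up momentum afterwards. A very small nonlinearity defeats this strategy. We construct it by a resisting oracle argument, in the sense of \cite{NY}. The proof also allows any number of eigenvector steps $R\mapsto\T_s(R,\nabla^2f(\x_n))$, with adaptive $s\in[0,1]$, at each iterate.

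\begin{proposition}[Trade-off between position steps and eigenvector steps]\label{prop:adapt}
Let $0<\theta\le1/\sqrt2$. Suppose an adaptive rule succeeds on $\Prob(\kappa,\theta,\rho)$ in $N$ iterations, and always uses at most $N_R$ eigenvector steps during these iterations, where $1\le N_R\le\kappa/4$. Then, with an absolute constant $c>0$,
\[
N\sqrt{N_R}\ge\frac{c\,\theta\kappa}{\log(\kappa/\rho)}.
\]
Problems of index one in $\mathbb R^3$ suffice for this bound.
\end{proposition}

\begin{proof}
We may assume $N\le\kappa/16$. Put
\[
\lambda=\frac1{4N_R}\in\Big[\mu,\frac14\Big],\qquad m_*=\frac\kappa{8N}\ge2,\qquad\eta=c_0(\mu\rho)^4,
\]
where $c_0$ is a small absolute constant. On $\mathbb C\times\mathbb R$, consider
\[
f(z,y)=\frac\lambda2\re\big(z-\xi(y)\big)^2+\frac\mu2y^2,
\]
with a smooth curve $\xi:\mathbb R\to\mathbb C$ to be chosen. Its only critical point is $\x^*=(\xi(0),0)$. Start from $z_0=0$, $y_0=\rho/2$, and $R_0(z,y)=(e^{2i\phi}\bar z,y)$, where $\sin\phi=\theta$. We will make $\xi$ equal to a constant $\xi_n$ near each $y_n$. The Hessian at the iterates is then constant and block diagonal, \eqref{eq:soft} and \eqref{eq:persist} hold, and
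\begin{equation}\label{eq:shift}
v_{n+1}=\gamma_nv_n-\lambda h_nw_n(z_n-\xi_n),\qquad z_{n+1}=z_n+v_{n+1}.
\end{equation}

\noindent\textbf{(i) Choice of the centers.}
Call $n$ an upcrossing if $m_{n-1}<m_*\le m_n$. This is decided before the rule examines $f$ at $\x_n$. Put $\xi_0=0$, and $\xi_n=\xi_{n-1}$ unless $n$ is an upcrossing. At an upcrossing, put $\xi_n=\xi_{n-1}-\eta e_n$, where $e_n$ is the unit vector in the direction of $z_n-\xi_{n-1}$. If that difference is zero, take any unit $e_n$ with $\im(e_n\bar v_n)=0$. Run the rule with these data until the first time $n_1\le N$ at which $m_{n_1}\ge2m_*$, or until $n_1=N$ if there is no such time.

By \eqref{eq:torque}, a step of \eqref{eq:shift} keeps the angular momentum about the current center nonnegative. So does each move of the center. Thus $\im((z_n-\xi_n)\bar v_n)\ge0$ for all $n\le n_1$, and $|z_n-\xi_n|\ge\eta$ at every upcrossing.

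\noindent\textbf{(ii) Realization by one function.}
For $n\le n_1$ we have $m_n\le2m_*+1\le\frac52m_*$. By \eqref{eq:soft}, $y_n$ is nonincreasing and $y_n\ge(1-\frac5{16})y_0\ge\frac23y_0$. At an upcrossing, \eqref{eq:soft} also gives $y_{n-1}-y_n\ge\mu\rho/2$. Let $\xi$ pass from $\xi_n$ to $\xi_{n-1}$ in the middle third of each such interval $[y_n,y_{n-1}]$, using a fixed rescaled smooth step function, and let it be locally constant elsewhere. Then
\[
|\xi|\le N\eta,\qquad|\xi^{(j)}|\le C\eta(\mu\rho)^{-j},\quad j=1,2,3.
\]
For small $c_0$ it follows that $\|\nabla^3f\|\le C\eta(\mu\rho)^{-3}\le\mu/2$ on $\mathcal B$, and that $\|\x_0-\x^*\|\le1.1y_0$. The eigenvalues of $H^*$ are $\lambda,-\lambda,\mu$. The problem therefore lies in $\Prob(\kappa,\theta,\rho)$, and the rule reproduces on it the run in (i). The error is not halved by time $n_1$, because $y_n\ge\frac23y_0$. Since the rule succeeds, we must have $m_{n_1}\ge2m_*$.

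\noindent\textbf{(iii) The last upcrossing.}
Let $n_0$ be the last upcrossing. Then $m_{n_0}<m_*+1$, and for $n_0\le n\le n_1$ we have $m_n\ge m_*$ and $\xi_n=\xi(0)$. Define $S$ and $D$ as in Lemma \ref{lem:growth}, with sums over $n_0\le n<n_1$. Clearly $S\ge m_{n_1}-m_{n_0}\ge m_*/2$. In this range $\gamma_nm_n\ge m_*-1\ge m_*/2$, so $\gamma_n>0$ and
\[
\log m_{n+1}\le\log m_n+\log\gamma_n+2h_n/m_*.
\]
Summing gives $D\le2S/m_*$.

Put $A=\theta\sqrt\lambda\,m_*=\theta\kappa/(16N\sqrt{N_R})$. If $A<800$, we are done. Otherwise $\theta\ge1/\kappa$, $S\ge4/\sqrt\lambda$, and $4D\le\theta\sqrt\lambda S/100$. Apply Lemma \ref{lem:growth} to $z_n-\xi(0)$ from time $n_0$. Since the iterates stay in $\mathcal B$,
\[
1\ge\frac{\theta\eta^2}{100N^2}\,e^{A/200}.
\]
Hence $A\le C\log(\kappa/\rho)$, as required.
\end{proof}

\section{Upper bounds on manifolds}\label{sec:upper}

\subsection{Smoothing by the eigenvector update}
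The subspace error can remain of order $\theta$ for order $\kappa$ steps. What matters for stability is a weighted error, which decays like $n^{-1/2}$ regardless of $\kappa$.

For a reflection $R$ on $T_{\x^*}\M$ with $\|R-R^*\|<2$, put
\[
U=RR^*,\qquad Y=(U-\I)(U+\I)^{-1}=\I-2(U+\I)^{-1}.
\]
The operator $U$ is orthogonal. If its eigenvalues are $e^{2it}$ with $|t|<\pi/2$, then $\frac12\|R-R^*\|=\max|\sin t|$ and $\|Y\|=\max|\tan t|$. The variable $Y$ is a form of the classical graph coordinate that linearizes the Riccati flow on the Grassmannian \cite{HM}.

\begin{lemma}[Decay of the weighted subspace error]\label{lem:smooth}
There are absolute constants $\bar h,C>0$ with the following property. Let $0<h\le\bar h$, $0<\tau\le1$, $B=h|H^*|$, and $a_n=1/(n+1/h)$. Suppose the reflections $R_n$ satisfy $\|Y_0\|\le\tau$ and
\[
\|R_{n+1}-\T_h(R_n,H^*)\|\le\tau a_n^2\qquad(n<n').
\]
Then, for $n\le n'$,
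\[
\|Y_n\|\le(1+Ch)\tau,\qquad\|B^{1/2}(U_n-\I)\|\le\frac{4\tau}{\sqrt{n+1}}.
\]
\end{lemma}

\begin{proof}
Let $\Lop Y=Y-BY-YB$ and $F=\I-2B$, so that $0\preceq F\preceq\I$. Then
\[
\Lop^nY=2^{-n}\sum_{j=0}^n\binom njF^jYF^{n-j}.
\]
We have $\|B^{1/2}F^j\|^2\le\|BF^j\|\le\min\{h,\frac1{2(j+1)}\}$ and $2^{-n}\sum_j\binom nj\frac1{j+1}\le\frac2{n+1}$. Since $\min\{h,\frac1{n+1}\}\le2a_n$, every $Y$ with $\|Y\|\le1$ satisfies
\begin{equation}\label{eq:semigroup}
\|\Lop^nY\|\le1,\qquad\|B^{1/2}\Lop^nY\|\le\sqrt{2a_n},\qquad\|\Lop^nY-\Lop^{n+1}Y\|\le4a_n.
\end{equation}
We will also use
\begin{equation}\label{eq:conv}
\sum_{j<n}a_{n-1-j}^\alpha a_j^2\le4ha_n^\alpha,\qquad\alpha\in\{0,\tfrac12,1\}.
\end{equation}
For $\alpha=0$ this follows from $\sum_ja_j^2\le2h$. For $\alpha=1$, use in addition $a_{n-1-j}a_j\le a_n(a_{n-1-j}+a_j)$. The Cauchy--Schwarz inequality then gives $\alpha=\frac12$.

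Put $W_j=BY_j+Y_jB$. Assume inductively that $\|Y_j\|\le2$ and $\|W_j\|\le5\tau a_j$ for $j<n$. With $X_j=h(H^*-R_jH^*R_j)$, direct multiplication gives
\[
X_jR^*=B-U_jBU_j=-\tfrac12(U_j+\I)W_j(U_j+\I).
\]
Thus $\|X_j\|\le10\tau a_j$, and \eqref{eq:Terr} yields $U_{j+1}=U_j+X_jR^*+O(\tau a_j^2)$. Also $\|(U_j+\I)^{-1}\|=\frac12\|\I-Y_j\|\le\frac32$. For small $\bar h$, the Neumann series shows that $U_{j+1}+\I$ is invertible and that
\[
Y_{j+1}=Y_j-W_j+E_j=\Lop Y_j+E_j,\qquad\|E_j\|\le C\tau a_j^2.
\]
Hence $Y_n=\Lop^nY_0+\sum_{j<n}\Lop^{n-1-j}E_j$. By \eqref{eq:semigroup} and \eqref{eq:conv}, the norms of $Y_n$, $B^{1/2}Y_n$, and $W_n$ are at most $(1+Ch)\tau$ times $1$, $\sqrt{2a_n}$, and $4a_n$, respectively. This closes the induction when $C\bar h\le\frac14$. The last assertion follows from $U_n-\I=Y_n(U_n+\I)$.
\end{proof}

\subsection{Local convergence with variable momentum}

\begin{lemma}[Energy estimate]\label{lem:energy}
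Let $0<\chi\le\frac12$, and let $B$ be symmetric with $0\prec\nu\I\preceq B\preceq\chi^2\I$. Let $U_n$ be orthogonal, with $\langle g,U_ng\rangle\ge\chi\|g\|^2$ for all $g$ and $\|B^{1/2}(U_n-\I)\|\le\beta_n$. Let $\epsilon_n\in[\sqrt\nu,1]$ be nonincreasing. Then every solution $Z_n=(\zeta_n,r_n)$, $n\ge j$, of
\begin{equation}\label{eq:linear}
r_{n+1}=(1-\epsilon_n)r_n-U_nB\zeta_n,\qquad\zeta_{n+1}=\zeta_n+r_{n+1}
\end{equation}
satisfies
\[
\|Z_n\|\le2\nu^{-3/2}\exp\Big(\sum_{i=j}^{n-1}\Big[\frac12(8\beta_i-\chi\epsilon_i)_+-\frac{\chi\nu}{24\epsilon_i}\Big]\Big)\|Z_j\|.
\]
\end{lemma}

\begin{proof}
Write $\langle a,b\rangle_B=\langle a,Bb\rangle$. With $g=B\zeta$ and $u=\epsilon\zeta+(1-\epsilon)r$, define
\[
\E_\epsilon(Z)=\tfrac12\|u\|_B^2+\tfrac12\|r\|_B^2+\|g\|^2-\langle g,r\rangle_B,\qquad\Sigma=\|g\|^2+\|r\|_B^2.
\]
We have $|\langle g,r\rangle_B|\le\chi\Sigma/2$ and $\|\zeta\|_B^2\le\|g\|^2/\nu$. For $\epsilon\in[\sqrt\nu,1]$ it follows that
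\begin{equation}\label{eq:equiv}
\tfrac14\Sigma\le\E_\epsilon\le3\epsilon^2\Sigma/\nu,\qquad\tfrac14\nu^3\|Z\|^2\le\epsilon^2\E_\epsilon\le\|Z\|^2.
\end{equation}
One step of \eqref{eq:linear} sends $u$ to $u-Ug$, and changes $\|g\|^2-\langle g,r\rangle_B$ by $\langle g,(2-\epsilon)r-Ug\rangle_B$. With $\delta=(U-\I)g$, the change in $\E_\epsilon$ is therefore exactly
\[
-\epsilon\langle g,Ug\rangle-\epsilon(1-\tfrac\epsilon2)\|r\|_B^2+\epsilon\langle g,r\rangle_B-2(1-\epsilon)\langle r,\delta\rangle_B+\langle\delta,Ug\rangle_B.
\]
Since $\|\delta\|_B\le\beta\|g\|$, this is at most
\[
\Big(2\beta-\frac{\chi\epsilon}2\Big)\Sigma\le\Big((8\beta-\chi\epsilon)_+-\frac{\chi\nu}{12\epsilon}\Big)\E_\epsilon.
\]
Replacing $\epsilon$ by $t\epsilon$, where $0<t\le1$, replaces $u$ by $tu+(1-t)r$. By convexity and \eqref{eq:equiv}, $\E_{t\epsilon}\le(1+2(1-t))\E_\epsilon\le t^{-2}\E_\epsilon$. The one-step estimate can thus be iterated for $\epsilon_n^2\E_{\epsilon_n}(Z_n)$, and \eqref{eq:equiv} completes the proof.
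\end{proof}

On $\M$, use the coordinates $Z_n=(\exp_{\x^*}^{-1}\x_n,\,P_{\x_n\to\x^*}\rvec_n)$ of \cite[Lemma 4.9]{DS}, and transport $R_n$ to $\x^*$. A step of \eqref{eq:scheme} is smooth in $(Z,R,h,s,\gamma)$ near $Z=0$, and $R$ ranges over a compact set. At $Z=0$, the new $Z$ is zero and the new reflection is $\T_s(R,H^*)$. The linearization in $Z$ is \eqref{eq:linear} with $UB=hRH^*$ and $\epsilon=1-\gamma$. By Taylor's theorem there is $K\ge1$ such that, for $\|Z\|\le1/K$ and $h,s,\gamma\in[0,1]$,
\begin{equation}\label{eq:K}
\begin{aligned}
&\text{the new $Z$ differs from that of \eqref{eq:linear} by at most }K\|Z\|^2,\\
&\text{the new $R$ differs from $\T_s(R,H^*)$ by at most }K\|Z\|.
\end{aligned}
\end{equation}
On $\Prob(\kappa,\theta,\rho)$ one can take $K$ to be an absolute constant. Indeed, the Hessian is $\frac12$-Lipschitz on $\mathcal B$, and $X\mapsto X^{-1/2}$ is $\frac12$-Lipschitz in the spectral norm on $X\succeq\I$.

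\begin{proposition}[Local convergence with an explicit radius]\label{prop:upper}
For $0<\theta_0<1/\sqrt2$ there are $h_*,C_1>0$ such that the following holds for every fixed $h\in(0,h_*]$, with $c,C>0$ depending only on $\theta_0$ and $h$. Suppose Assumption \ref{ass} holds and the initial subspace error is at most $\theta\in[\kappa^{-1/4},\theta_0]$. Make $q$ preliminary eigenvector steps of length $h$ at $\x_0$, where $0\le q\le\kappa$. Then run \eqref{eq:scheme} with $h_n=s_n=h$ and a nonincreasing sequence $\epsilon_n=1-\gamma_n\in[\sqrt{h/\kappa},1]$. Put
\[
\Lambda=\sum_{n\ge0}\Big(\frac{C_1\theta}{\sqrt{n+q+1}}-\epsilon_n\Big)_+.
\]
If $d(\x_0,\x^*)\le cK^{-1}\kappa^{-4}e^{-2\Lambda}$, then for all $n$,
\[
d(\x_n,\x^*)\le C\kappa^{3/2}\exp\Big(\Lambda-\frac c\kappa\sum_{j<n}\frac1{\epsilon_j}\Big)d(\x_0,\x^*).
\]
\end{proposition}

\begin{proof}
Fix $\phi'\in(\arcsin\theta_0,\pi/4)$, and let $\chi=\min\{\frac12,\cos2\phi'\}$ and $C_1=48/\chi$. Choose $h_*\le\min\{\bar h,\chi^2\}$ so small that Lemma \ref{lem:smooth} gives $\|Y_n\|\le\tan\phi'$ whenever $\tau\le\tan(\arcsin\theta_0)$. Put $\tau=\tan(\arcsin\theta)\in[\theta,\sqrt2\theta]$ and
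\[
\nu=\frac h\kappa,\qquad G=2\nu^{-3/2}e^\Lambda,\qquad\omega_n=\exp\Big(-\frac{\chi\nu}{24}\sum_{j<n}\frac1{\epsilon_j}\Big).
\]
Note that $\omega_n\le e^{-\chi\nu n/24}$ and $\omega_n\le2\omega_{n+1}$.

Assume $\|Z_j\|\le2G\omega_j\|Z_0\|$ for $j\le n$, which is true for $n=0$. If the constant in the radius is small enough, then
\[
K\|Z_j\|(j+q+1/h)^2\le CK\kappa^{7/2}e^\Lambda\|Z_0\|\le\kappa^{-1/4}\le\tau\qquad(j\le n).
\]
By \eqref{eq:K}, Lemma \ref{lem:smooth} applies to all eigenvector steps made so far, including the preliminary ones. The actual reflections therefore satisfy the hypotheses of Lemma \ref{lem:energy} with $\beta_j=6\theta/\sqrt{j+q+1}$. Hence the propagator of \eqref{eq:linear} from time $j$ to time $n+1$ has norm at most $G\omega_{n+1}/\omega_j$. Variation of constants gives
\begin{align*}
\|Z_{n+1}\|&\le G\omega_{n+1}\|Z_0\|+\sum_{j\le n}G\frac{\omega_{n+1}}{\omega_{j+1}}K\|Z_j\|^2\\
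&\le G\omega_{n+1}\|Z_0\|\Big(1+8KG^2\|Z_0\|\sum_{j\ge0}\omega_j\Big).
\end{align*}
The last factor is at most $1+CK\kappa^4e^{2\Lambda}\|Z_0\|\le2$, which closes the induction.
\end{proof}

For a constant $\epsilon_n=\epsilon$, only the terms with $n+1\le(C_1\theta/\epsilon)^2$ contribute to $\Lambda$, so
\begin{equation}\label{eq:Lambda}
\Lambda\le2C_1^2\theta^2/\epsilon.
\end{equation}

\begin{corollary}[Size of the basin]\label{cor:basin}
Let $h$ and $\theta$ be as in Proposition \ref{prop:upper}, and let $0\le\gamma\le1-\sqrt{h/\kappa}$. Let $\rho_*$ be the supremum of the $\rho$ for which the scheme with constant parameters $h,\gamma$ converges to $\x^*$ on all of $\Prob(\kappa,\theta,\rho)$. Then
\[
c\kappa^{-4}\exp\Big(-\frac{C\theta^2}{1-\gamma}\Big)\le\rho_*\le\frac{C\kappa}{\sqrt\theta}\exp\Big(-\frac{c\theta^2}{1-\gamma}\Big).
\]
\end{corollary}

\begin{proof}
The left inequality follows from Proposition \ref{prop:upper} and \eqref{eq:Lambda}. For the right one, use Proposition \ref{prop:const}, in which $\sigma\le\sqrt\kappa$, and Remark \ref{rem:diverge}.
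\end{proof}

\begin{corollary}[A decreasing damping schedule]\label{cor:schedule}
In Proposition \ref{prop:upper}, take
\begin{equation}\label{eq:schedule}
1-\gamma_n=\min\Big\{1,\max\Big\{\frac{C_1\theta}{\sqrt{n+q+1}},\frac1{\sqrt\kappa}\Big\}\Big\}.
\end{equation}
If $d(\x_0,\x^*)\le cK^{-1}\kappa^{-4}$, then
\[
d(\x_n,\x^*)\le C\kappa^{3/2}\exp\Big(-c\min\Big\{\frac{n\sqrt{n+q}}{\theta\kappa},\frac n{\sqrt\kappa}\Big\}\Big)d(\x_0,\x^*).
\]
\end{corollary}

\begin{proof}
Only terms with $\epsilon_n=1$ contribute to $\Lambda$, so $\Lambda\le2C_1^2$. Bound $\sum_{j<n}1/\epsilon_j$ from below by its terms with $j+1\ge n/2$.
\end{proof}

\begin{theorem}[Iteration complexity for bounded parameters]\label{thm:main}
Fix $0<\theta_0<1/\sqrt2$ and $p\ge5$. There are $c,C>0$ such that, for all sufficiently large $\kappa$, all $\theta\in[0,\theta_0]$, and $\rho=\kappa^{-p}$,
\begin{align*}
c\Big(\sqrt\kappa+\frac{\theta^2\kappa}{\log\kappa}\Big)&\le N_{\rm const}\le C\big(\sqrt\kappa\log\kappa+\theta^2\kappa\big),\\
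c\Big(\sqrt\kappa+\Big(\frac{\theta\kappa}{\log\kappa}\Big)^{2/3}\Big)&\le N_{\rm adapt}\le C\big(\sqrt\kappa\log\kappa+(\theta\kappa\log\kappa)^{2/3}\big).
\end{align*}
\end{theorem}

\begin{proof}
The lower bound $c\sqrt\kappa$ is \eqref{eq:need}. For $\theta<\kappa^{-1/4}$ it dominates the other lower terms, and the upper bounds follow from those for $\theta=\kappa^{-1/4}$. So let $\theta\ge\kappa^{-1/4}$.

Suppose a constant rule succeeds in $N\le\kappa$ iterations. Since $m_n\le\min\{nh,\sigma\}$, \eqref{eq:need} gives $h\ge1/(2\kappa)$ and $N\sigma\ge\kappa/2$. Proposition \ref{prop:const} with $|z_0|=\rho$ gives $\min\{\theta^2\sigma,\theta\sqrt\kappa\}\le C\log\kappa$. As $\theta\sqrt\kappa\ge\kappa^{1/4}$, it follows that $\theta^2\sigma\le C\log\kappa$, and so $N\ge c\theta^2\kappa/\log\kappa$. For an adaptive rule, either $N>\kappa/4$, or Proposition \ref{prop:adapt} applies with $N_R=N$. This proves both lower bounds.

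For the upper bounds, take $h=h_*$ and $q=0$. The constant choice
\[
1-\gamma=\max\{\kappa^{-1/2},\,8C_1^2\theta^2/\log\kappa\}
\]
has $\Lambda\le\frac14\log\kappa$ by \eqref{eq:Lambda}. Proposition \ref{prop:upper} then applies at the radius $\kappa^{-p}$, keeps the iterates in $\mathcal B$, and halves the error within $C(1-\gamma)\kappa\log\kappa$ iterations. Corollary \ref{cor:schedule} gives the bound on $N_{\rm adapt}$ in the same way.
\end{proof}

\begin{remark}
For $1\le q\le\theta^2\kappa$, the schedule \eqref{eq:schedule} needs $N\le C\theta\kappa q^{-1/2}\log\kappa$ position steps and $N_R=q+N$ eigenvector steps. Whenever $q\ge N$, it attains the trade-off of Proposition \ref{prop:adapt} up to logarithms. Reducing the number of position steps to about $\sqrt\kappa$ thus takes about $\theta^2\sqrt\kappa$ Euler eigenvector steps per position step.
\end{remark}

\section{Unbounded parameters on quadratic functions}\label{sec:quad}

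We now allow arbitrary $h_n,\gamma_n\ge0$, still with $s_n\in[0,1]$, and drop the requirement to stay in $\mathcal B$. This covers Chebyshev steps, restarts, and every line search that returns nonnegative values. We take $f$ quadratic and $\x^*=0$. The exponent comes from the classical integral
\begin{equation}\label{eq:mellin}
\int_0^\infty\log|1-te^{i\psi}|\,\frac{dt}{t^{1+\alpha}}=\frac{\pi\cos(\alpha(\pi-\psi))}{\alpha\sin\pi\alpha},\qquad0<\alpha<1,\quad0<\psi<\pi,
\end{equation}
which governs the growth of entire functions with positive zeros \cite{Lev}. We also use two published inequalities. Weyl's inequality \cite{Bha} implies $|\operatorname{tr}E^l|\le\sum_j\sigma_j(E)^l$ for integers $l\ge1$, where $\sigma_j(E)$ are the singular values of $E$. The Crouzeix--Palencia theorem \cite{CP} states that, for a square matrix $A$ and a polynomial $Q$, $\|Q(A)\|$ is at most $1+\sqrt2$ times the maximum of $|Q|$ on the numerical range of $A$.

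\begin{theorem}[Optimal exponent on quadratics]\label{thm:quad}
Fix $0<\phi<\pi/4$ and $\varepsilon>0$, and put $e_\phi=\pi/(2\pi-2\phi)$. For all sufficiently large $\kappa$, the following hold.
\begin{enumerate}
\item[(a)] There is a quadratic problem in $\Prob(\kappa,\sin\phi,1)$, whose dimension and index grow with $\kappa$, on which every choice of $h_n,\gamma_n\ge0$ and $s_n\in[0,1]$ gives $\|\x_n\|>\frac12\|\x_0\|$ for all $n\le\kappa^{e_\phi-\varepsilon}$.
\item[(b)] There is a preset sequence of such parameters, of length $N\le\kappa^{e_\phi+\varepsilon}$, that gives $\|\x_N\|\le\frac12\|\x_0\|$ on every quadratic problem in $\Prob(\kappa,\sin\phi,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi=2\phi$ and $\alpha_*=\pi/(2\pi-2\psi)\in(\frac12,1)$, so that $e_\phi=2\alpha_*/(1+2\alpha_*)$. In each part, $\alpha$ is a fixed number close to $\alpha_*$, and constants may depend on $\phi$ and $\alpha$.

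\noindent\textbf{(a) Lower bound.}
Take $\alpha<\alpha_*$. For $0<\eta\le\frac12\sin\psi$, let $F(t)=\log(|1-te^{i\psi}|-\eta t)$. Then $F(0)=0$ and $|F'(t)|\le C/(1+t)$, uniformly in $\eta$. By \eqref{eq:mellin} and dominated convergence, we can fix $\eta$ and $t_1$ with $\int_0^{t_1}F(t)t^{-1-\alpha}dt>0$. The function $e^F$ is convex, initially decreasing, and unbounded, so $F$ changes sign once, from negative to positive. Therefore $\int_a^bF(t)t^{-1-\alpha}dt\ge0$ whenever $0\le a\le b$ and $b\ge t_1$.

Let $N=\lceil\kappa^{e_\phi-\varepsilon}\rceil$ and $\bar\lambda=\eta/(2N)$, so that $\bar\lambda\ge2\mu$. Consider the probability density proportional to $\lambda^{-1-\alpha}$ on $[\mu,\bar\lambda]$. For $g\ge0$, the mean of $F(\lambda g)$ is nonnegative if $\bar\lambda g\ge t_1$. Otherwise it is at least $-C(\mu/\bar\lambda)^\alpha\bar\lambda g$, because $F(t)\ge-Ct$. Moreover, $|\partial_\lambda F(\lambda g)|\le C\kappa\log(1+\bar\lambda g)$ on this interval. Let $\lambda_1,\dots,\lambda_k$ be the $i/k$-quantiles of the density, with $k=\lceil\kappa^2\rceil$. We obtain
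\begin{equation}\label{eq:average}
\frac1k\sum_{i=1}^kF(\lambda_ig)\ge-C(N/\kappa)^\alpha\log(1+\bar\lambda g)\qquad\text{for all }g\ge0.
\end{equation}

The problem is the direct sum of two groups. The first consists of the planar blocks $(\lambda_i,\phi)$. The second consists of $N+1$ scalar modes on which $R_0$ is the identity, with curvatures at the zeros of the Chebyshev polynomial of degree $N+1$ for $[\mu,1]$. Give each group half of $\|\x_0\|^2=1$, divided equally among its members.

Suppose that some parameters give $\|\x_n\|\le\frac12$ with $n\le N$. Since $\rvec_0=0$, we may set $\gamma_0=0$. Let $\Theta$ be the symmetric tridiagonal matrix, indexed by $0,\dots,n-1$, with $\Theta_{jj}=1+\gamma_j$ and $\Theta_{j-1,j}=\sqrt{\gamma_j}$. Its leading principal minors all equal $1$, so $\Theta\succ0$. Put $D=\operatorname{diag}(h_j)$, $W=\operatorname{diag}(w_j)$, and $G=D^{1/2}\Theta^{-1}D^{1/2}$, and let $g_j\ge0$ be the eigenvalues of $G$. The recurrence \eqref{eq:planar} is that of a tridiagonal determinant, so in each block
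\[
z_n/z_0=\det(\Theta-\lambda DW)=\det(\I-\lambda GW)=\det(\I-\lambda w_0G)\det(\I-E),
\]
where $E=(\I-\lambda w_0G)^{-1}\lambda G(W-w_0\I)$. By \eqref{eq:angle}, $\|W-w_0\I\|\le\eta$. The singular values of $E$ are thus bounded, in a suitable order, by the numbers $\eta\lambda g_j/|1-\lambda g_jw_0|\le\frac12$. The series $\log|\det(\I-E)|=-\re\sum_{l\ge1}\operatorname{tr}E^l/l$ and Weyl's inequality give
\begin{equation}\label{eq:det}
\log|z_n/z_0|\ge\sum_jF(\lambda g_j).
\end{equation}

A scalar mode of curvature $t$ is multiplied by $Q(t)=\prod_j(1-tg_j)$. The mean of $Q^2$ over the Chebyshev nodes is at most $\frac12$. By discrete orthogonality, all Chebyshev coefficients of $Q$ have modulus at most $1$. Hence $Q(-\bar\lambda)\le(N+1)\exp(4N\bar\lambda^{1/2})$, which gives
\[
\sum_j\log(1+\bar\lambda g_j)\le C\sqrt N.
\]
The mean of $|z_n/z_0|^2$ over the blocks is also at most $\frac12$. Jensen's inequality, \eqref{eq:average}, and \eqref{eq:det} now yield $\frac12\log2\le C(N/\kappa)^\alpha\sqrt N$. Thus $N\ge c\kappa^{2\alpha/(1+2\alpha)}$, a contradiction for $\alpha$ close to $\alpha_*$ and $\kappa$ large.

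\noindent\textbf{(b) Upper bound.}
Take $\alpha\in(\alpha_*,1)$, and $\psi'\in(\psi,\pi/2)$ with $\alpha(\pi-\psi')>\pi/2$. Put $\chi=\min\{\frac12,\cos\psi'\}$ and $N_0=\lceil\kappa^{2\alpha/(1+2\alpha)}\rceil$. The schedule has three stages.

First make $N_0$ iterations with $h_n=\gamma_n=0$ and $s_n=h$, where $h\le\chi^2$ is a small constant. By Lemma \ref{lem:smooth}, the eigenvalues of $U=U_{N_0}$ have arguments in $[-\psi',\psi']$, and $\|B^{1/2}(U-\I)\|\le4/\sqrt{N_0}$. Afterwards set $s_n=0$. The final iterate is then $Q(UB)\x_0$ for a polynomial $Q$. A point of the numerical range of $B^{1/2}UB^{1/2}$ has the form $z=g^*Ug$, where $g=B^{1/2}y$ and $y$ is a complex unit vector. It satisfies $\chi\|g\|^2\le|z|\le\|g\|^2$ and $|\im z|\le4\|g\|/\sqrt{N_0}$, and so lies in
\[
\Omega=\big\{z:\ c/\kappa\le|z|\le h,\ \ |\arg z|\le\psi',\ \ |\im z|\le C\sqrt{|z|/N_0}\big\}.
\]
The Crouzeix--Palencia theorem gives $\|Q(UB)\|\le3\sqrt\kappa\max_\Omega|Q|$.

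Second, let $t_j=j^{1/\alpha}/(\kappa\log^4\kappa)$, and let $N_1$ be the least $j$ with $t_j\ge1/N_0$. Then $\log\kappa\le N_1\le C\sqrt{N_0}\log^4\kappa$. Make $N_1$ steps of lengths $h/t_j$ without momentum. They contribute the factor $Q_1(z)=\prod_{j\le N_1}(1-z/t_j)$. Put $F_0(t)=\log|1-te^{i\psi'}|$. For $z\in\Omega$ and $r=|z|$, we have $\log|Q_1(z)|\le\sum_{j\le N_1}F_0(r/t_j)$. As $b\to\infty$,
\[
b^{-\alpha}\sum_{j\ge1}F_0(bj^{-1/\alpha})\longrightarrow\int_0^\infty F_0(u^{-1/\alpha})\,du<0.
\]
These Riemann sums converge because the integrand is continuous, integrable, and monotone near both ends; the sign follows from \eqref{eq:mellin}. Taking $b=r\kappa\log^4\kappa\ge c\log^4\kappa$ shows that $\sum_{j\ge1}F_0(r/t_j)\le-c\log^2\kappa$. Since $F_0(t)\ge-Ct$, the terms with $j>N_1$ sum to at least $-CN_1N_0r$. For $r\ge1/N_0$ we use instead the direct bound $\log|Q_1|\le CN_1\log\kappa$. In both cases,
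\begin{equation}\label{eq:Q1}
\log|Q_1(z)|\le-c\log^2\kappa+CN_1(\log\kappa)\min\{1,N_0r\}.
\end{equation}

Third, make $N_2$ steps of length $h$. The first has $\gamma=0$, which resets the momentum, and the others have $1-\gamma=\epsilon=C_2/\sqrt{N_0}$. To bound their factor $Q_2(z)$, apply Lemma \ref{lem:energy} on $\mathbb C=\mathbb R^2$ with $B=r\I$, $U=z/r$, and $\nu=\min\{r,\epsilon^2\}$. Here $\beta=\sqrt r\,|z/r-1|\le C/\sqrt{N_0}$, so $8\beta\le\chi\epsilon$ for a large constant $C_2$. Therefore
\[
|Q_2(z)|\le C\kappa^{3/2}\exp\big(-cN_2N_0^{-1/2}\min\{1,N_0r\}\big).
\]
Choosing $N_2=\lceil CN_1\sqrt{N_0}\log\kappa\rceil$ cancels the last term of \eqref{eq:Q1}. For $Q=Q_1Q_2$ we get $\|Q(UB)\|\le C\kappa^2e^{-c\log^2\kappa}\le\frac12$. The total number of iterations is at most $CN_0\log^5\kappa$, which is below $\kappa^{e_\phi+\varepsilon}$ for $\alpha$ close to $\alpha_*$.
\end{proof}

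\begin{remark}
The schedule in (b) only certifies that the exponent is sharp. Its intermediate iterates can be very large, and we make no claim for it on nonlinear problems or in finite precision.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

A single Euler update of the unstable subspace preserves the tail rate of MCSD, but it can change the exponent of the worst-case iteration count. Consider a fixed initial angle $\phi\in(0,\pi/4)$ and eigenvector steps of length at most $1/L$. In the local model of Theorem \ref{thm:main}, the exponent of $\kappa$ is $1$ for constant parameters and $2/3$ for bounded deterministic adaptive parameters. On quadratics with arbitrary nonnegative position steps and momenta, it is $\pi/(2\pi-2\phi)$. On the positive side, an initial subspace accuracy of $\kappa^{-1/4}$ restores the exponent $1/2$. The schedule \eqref{eq:schedule} keeps a polynomial radius of convergence on manifolds for every $\theta\le\theta_0<1/\sqrt2$.

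Several questions remain. Our constants are not optimized, the results have not been tested numerically, and the logarithmic gaps in Theorem \ref{thm:main} are open. We do not determine the complexity at the borderline angle $\pi/4$, or the best power of $\kappa$ in the radius. On nonlinear problems, the exponent $2/3$ is not proved for randomized rules or for position steps longer than $1/L$. Finally, all of our lower bounds rest on the slow alignment \eqref{eq:angle}. This gives a reason to accelerate the eigenvector update, even though doing so cannot improve the tail rate of the position.

\end{document}
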